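# Exact Universality of Data Re-uploading Circuits at a Width Independent of the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data re-uploading circuit outputs a trigonometric polynomial of its inputs. With one input, a single qubit outputs every bounded polynomial exactly. With several inputs, the published exact constructions use more and more qubits as the degree grows. This paper shows that the growth is unnecessary. For $N$ inputs, every real trigonometric polynomial of sup norm below one is the exact output of a circuit on $N+3$ qubits, whatever its degree $k$. With $O(N/\varepsilon)$ qubits, the number of layers can be brought down to order $k^{N(1+\varepsilon)}$, while order $k^N$ is necessary at any fixed width. We also prove that $\log_2(N/2+1)$ qubits are necessary at any depth, so no fixed register serves all $N$. The constructions extend to matrix-valued polynomials, with applications to multivariate quantum signal processing and to Lipschitz convolutional layers.

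## 1 Introduction

Data re-uploading (Pérez-Salinas et al., 2020) is a standard architecture in quantum machine learning. Trainable unitaries alternate with gates that encode the inputs $\theta_1,\dots,\theta_N$, in the hope that depth can replace qubits. Schuld et al. (2021) observed that the output is a trigonometric polynomial whose spectrum grows with the number of uploads. To describe the hypothesis class, one must also know which coefficients can be reached.

**Exact expressivity in one and several variables.** For $N=1$, quantum signal processing shows that one qubit reaches every polynomial bounded by one (Haah, 2019; Yu et al., 2022; Motlagh and Wiebe, 2024). The proof completes the target to a unit vector of polynomials and then removes one degree at a time.

Both steps break down for $N\ge2$. Positive polynomials need not have a single spectral factor, and a unit vector need not admit a degree-lowering step (Rossi and Chuang, 2022; Németh et al., 2023). Yu et al. (2022) showed by counting parameters that a deep multivariate single-qubit model cannot fill its own spectrum. Laneve and Wolf (2024) obtained separate necessary and sufficient conditions on a small register. These results leave a basic question unanswered: *for a given number of inputs, does a fixed number of qubits reach all polynomials?*

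**Width, length and parameter counting.** A polynomial of degree $k$ in each variable has $(2k+1)^N$ coefficients. A circuit of fixed width therefore needs at least order $k^N$ layers. It then generates frequencies far above $k$, and all of them must cancel exactly. These cancellation conditions greatly outnumber the parameters, so counting gives no reason to expect a solution.

**Main results.** We answer the question affirmatively, and at nearly the smallest possible length.

1. $N+3$ qubits reach every real polynomial with $\|f\|_\infty<1$, with no error and no rescaling.
2. $O(N/\varepsilon)$ qubits do so with $O(k^{N(1+\varepsilon)})$ layers, for fixed $N$, $\varepsilon$ and margin $1-\|f\|_\infty$.
3. No circuit on fewer than $\log_2(N/2+1)$ qubits outputs a nonzero multiple of $\sum_j\cos\theta_j$, whatever its depth and observable.

### 1.1 Comparison with existing works

Exact multivariate constructions are known when the register may grow with the degree. Yu et al. (2023, Proposition S7) use $O(N+\log s+s\log N)$ qubits for total degree $s$. Jing et al. (2026) implement every trigonometric polynomial, up to a normalization, with the minimum number of queries. The preprint arXiv:2612.38137 gives tight query bounds for commuting Hermitian operators. The count behind Theorem 3(b) shows that circuits with so few queries need a number of qubits growing at least like $\log k$. We treat the other end of this trade-off, where we know of no published universality result.

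Approximation on a fixed register is a different question, and is possible even on one qubit with trainable encodings (Pérez-Salinas et al., 2021). Theorem 3(a) shows that exact representation behaves differently.

Our proofs use several earlier ideas.

- Lemma 4 is exact oblivious amplitude amplification (Brassard et al., 2002; Berry et al., 2014). We combine it with linear combinations of unitaries (Childs and Wiebe, 2012).
- The circuit built from Lemma 5 follows the pattern of phase estimation and uncomputation (Cleve et al., 1998).
- Reusing a bounded register in a recursion goes back to Barrington (1989) and Ben-Or and Cleve (1992). Cleve (1991) trades a larger constant width for an exponent $1+\varepsilon$.
- Strictly positive trigonometric polynomials are sums of Hermitian squares (Dritschel, 2004). Degree-independent bounds on the number of squares are classical when denominators are allowed (Pfister, 1967). Lemmas 1 and 2 give the denominator-free version, with control of supports, that we need.
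- The use of the Borsuk–Ulam theorem against sums of squares is due to Dai, Lam and Peng (1980).

### 1.2 Notations

Throughout, $N\ge2$, $k\ge1$, $0<\delta<1$ and $z_j=e^{i\theta_j}$. A *polynomial* is a finite sum $p=\sum_{a\in\mathbb Z^N}\hat p_az^a$ with complex matrix coefficients. Its *support* is $\{a:\hat p_a\ne0\}$. It has *degree at most $k$* if its support lies in $[-k,k]^N$. It *fits* $D=(D_1,\dots,D_N)$ if its support lies in a translate of $\prod_j[0,D_j]$.

The adjoint is $p^*=\sum_a\hat p_a^*z^{-a}$. If $p$ fits $D$, then $p^*p$ is supported in $\mathcal B_D=\prod_j[-D_j,D_j]$. We use the submultiplicative norms
$$\|p\|_\infty=\max_\theta\|p(z)\|_{\rm op},\qquad \|p\|_1=\sum_a\|\hat p_a\|_{\rm op}.$$
Matrix inequalities hold pointwise in $\theta$.

Let $\Lambda(x)=\prod_j\max(1-|x_j|,0)$. Its integer translates sum to one. Its Fourier transform $\hat\Lambda$ is nonnegative and $\Lambda(0)=1$, so $\Lambda$ is the characteristic function of a probability measure. Hence multiplying the coefficients of $p$ by a translate of a dilate of $\Lambda$ averages translates of $p$ with unimodular weights, and does not increase $\|p\|_\infty$.

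## 2 Formulation for re-uploading circuits

### 2.1 Model for scalar outputs

For even $d$, the *data gate* for the $j$th input is $S_j=\mathrm{diag}(z_jI_{d/2},I_{d/2})$. When $d=2^q$, it is a phase gate on the first of $q$ qubits. A *circuit of width $d$ and length $L$* is a product
$$U(z)=U_0\,S_{j_1}^{\pm1}\,U_1\cdots S_{j_L}^{\pm1}\,U_L,\tag{1}$$
where the $U_l$ are constant unitaries. Let $\psi$ be the first column of $U$, and let $Z=\mathrm{diag}(I_{d/2},-I_{d/2})$. The *output* of the circuit is $\psi^*Z\psi$.

The inverse gates are only a convenience. Up to a global phase, $S_j^{-1}$ is $S_j$ conjugated by a bit flip.

### 2.2 Model for matrix outputs

A circuit *encodes* a $C\times C$ polynomial $A$ if $A$ is the upper left block of $U$. We write $d=WC$ with $W$ even, and view the coordinates as $W$ *blocks* of size $C$. For scalar outputs we take $C=1$.

A *column* is a $WC\times C$ polynomial $v$. It is a *unit column* if $v^*v=I_C$. It *lives on* a set of blocks if it vanishes on the others. We write $e_i$ for the constant unit column whose $i$th block is $I_C$.

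## 3 Width and length analysis

**Theorem 1 (Universality at fixed width).**

*(a) Every real polynomial $f$ of degree at most $k$ with $\|f\|_\infty\le1-\delta$ is the output of a circuit on $N+3$ qubits.*

*(b) Every $C\times C$ polynomial $A$ of degree at most $k$ with $\|A\|_\infty\le1-\delta$ is encoded by a circuit of width $2^{N+3}C$.*

*In both cases the length is at most $(2k/\delta)^{c_N}$, where $c_N$ depends only on $N$.*

The width depends on neither $k$ nor $\delta$. For $N\ge3$, part (a) cannot be extended to $\delta=0$ at any width. Indeed, $(1+f)/2$ is a sum of Hermitian squares for every output $f$, and in three or more variables some nonnegative polynomials are not (Scheiderer, 2000).

A constant factor more qubits makes the length nearly optimal.

**Theorem 2 (Nearly optimal length).** *There is a universal constant $c$ with the following property. For every $\varepsilon\in(0,1]$, there is $q\le cN/\varepsilon$ such that Theorem 1(a) holds on $q$ qubits and Theorem 1(b) holds at width $2^qC$, both with length*
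$$L\le2^{cN/\varepsilon}\left(\frac{k\,(N+\log(1/\delta))}{\delta}\right)^{N(1+\varepsilon)}.$$

The lower bounds allow an arbitrary Hermitian observable $O$ in place of $Z$.

**Theorem 3 (Lower bounds).**

*(a) If a circuit of width $d$ satisfies $\psi^*O\psi=\alpha\sum_j\cos\theta_j$ with $\alpha\neq0$, then $d\ge N/2+1$.*

*(b) If $(L+2)d^2<(2k+1)^N$, then the real polynomials of degree at most $k$ that equal $\psi^*O\psi$ for some $O$ and some circuit of width $d$ and length at most $L$ form a set of measure zero.*

For fixed $N$, $\varepsilon$ and $\delta$, the circuit in Theorem 2 has $O(k^{N(1+\varepsilon)})$ real parameters. No smooth parameterization of the targets, at any width, has fewer than $(2k+1)^N$. A bounded register therefore costs only an arbitrarily small power of $k$ in model size.

## 4 Proposed approach to exact synthesis

### 4.1 Reflections as reusable subroutines

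For a unit column $v$, let $r_v=I-2vv^*$, which is a Hermitian unitary. We use two identities:
$$Ur_vU^*=r_{Uv}\quad\text{for unitary }U,\tag{2}$$
$$r_{(e-u)/\sqrt2}\,e=u\quad\text{for unit columns with }e^*u=0.\tag{3}$$

By (3), it suffices to build reflections. A circuit for $r_v$ is the identity on every block where $v$ vanishes, whatever it did there along the way. All levels of a recursion can therefore share the same blocks.

One level has four steps:

1. Cut $v$ into simpler pieces.
2. Complete a small multiple of each piece to a unit column, using a bounded number of blocks.
3. Use the reflections of these columns to prepare a column that contains $\gamma v$, for a constant $\gamma$.
4. Amplify $\gamma$ to one.

The last step is exact because $v^*v=I$ for every input, so the rotation angle does not depend on $\theta$.

### 4.2 Applications to signal processing and convolutional layers

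**Corollary 1 (Multivariate quantum signal processing).** *Let $p$ be a scalar polynomial with $\|p\|_\infty<1$. There is a circuit with $N+3$ ancilla qubits that, given controlled access to any commuting unitaries $V_1,\dots,V_N$ and their inverses, has $p(V_1,\dots,V_N)$ as its upper left block.*

Products of the form (1) also appear in Lipschitz networks, where they parameterize orthogonal convolutions (Li et al., 2019; Su et al., 2022). Define a *cascade* as follows. It pads a $C$-channel signal on $\mathbb Z^N$ with zero channels. It then alternates orthogonal $1\times1$ convolutions with one-pixel shifts of half of the channels, and finally keeps $C$ channels. Every cascade is 1-Lipschitz by construction.

**Corollary 2 (Lipschitz convolutions).** *Every real $C$-channel convolution with taps in $\{-k,\dots,k\}^N$ and operator norm at most $1-\delta$ equals a cascade with $2^{N+4}C$ channels. It also equals a cascade with $2^{O(N/\varepsilon)}C$ channels and $O_{N,\varepsilon,\delta}(C^2k^{N(1+\varepsilon)})$ parameters.*

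The channel expansion is thus independent of the kernel size. The second parameter count is close to that of the unconstrained kernel, which is $C^2(2k+1)^N$.

## 5 Conclusion and discussion

For a fixed number of inputs, depth can replace qubits in data re-uploading, exactly and at nearly the length predicted by parameter counting. Two gaps remain.

First, we do not know whether length $O(k^N)$ is attainable at a width independent of $k$.

Second, the least number of qubits is only located between $\log_2(N/2+1)$ and $N+3$. This gap is tied to a classical problem. If $q$ qubits suffice in Theorem 1(a), then every strictly positive trigonometric polynomial is a sum of $2^q$ squares of real ones. Even with denominators, the best general bound we know is the $2^N$ of Pfister (1967). Going below $N$ qubits would improve that bound for these functions.

## Appendix A: Technical proofs

Lemmas 1–5 are stated and proved in Section A.5.

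### A.1 Proof of Theorem 1

Let $m=2^N$ and $W=8m$. Since $N\ge2$, we have $W\ge6m+8$.

**Reduction to one reflection.** In case (a), apply Lemma 2 to $(1+f)/2$ and $(1-f)/2$, which lie between $\delta/2$ and $1$. Place the $m+1$ polynomials for the first in the upper half of the coordinates, and those for the second in the lower half. Leave the first coordinate empty. This gives a unit column $\psi$ with $\psi^*Z\psi=f$.

In case (b), apply Lemma 2 to $I-A^*A\succeq\delta I$. Let $\psi$ have the blocks $A,b_0,\dots,b_m$, again with the first block empty.

In both cases $v=(e_1-\psi)/\sqrt2$ is a unit column on at most $2m+3$ blocks, and $r_ve_1=\psi$ by (3). In case (b), a final constant permutation moves $A$ to the top. It remains to build $r_v$, where $v$ has degree at most $K=O_N(k\delta^{-1}\log(2k/\delta))$.

**Two ways to split.** Let $v$ be any unit column that lives on a set $\mathcal I$ of $n$ blocks, each of which fits $D$. We choose columns $w_1,w_2$ on disjoint sets of blocks, and a constant unitary $V$ acting only on those blocks. They are chosen so that $V(w_1+w_2)$ agrees with $\kappa v$ on $\mathcal I$, for a constant $\kappa$, and so that their blocks fit some $D'$.

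- *Block split.* Divide $\mathcal I$ into sets of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and let $w_1,w_2$ be the restrictions of $v$. Here $V=I$, $\kappa=1$ and $D'=D$.
- *Exponent split.* Choose $j$ with $D_j\ge1$, and obtain $D'$ by replacing $D_j$ with $\lfloor D_j/2\rfloor$. Cutting each block in direction $j$ gives $v=v_1+v_2$, where all blocks of $v_1$ and $v_2$ fit $D'$. Let $w_1=v_1$, and let $w_2$ be a copy of $v_2$ on $n$ other blocks. Let $V$ apply a Hadamard matrix to each pair of corresponding blocks. Here $\kappa=1/\sqrt2$.

**Recombination.** For odd $Q\ge3$, put $\gamma=\sin(\pi/2Q)$ and $\lambda=\sqrt2\gamma/\kappa$. Take the least such $Q$ for which the squared $\|\cdot\|_1$ norms of the blocks of $\lambda w_i$ sum to at most $1/(2m^2)$, for $i=1,2$.

Lemma 1, applied to $\lambda^2w_i^*w_i$, completes $\lambda w_i$ to a unit column $u_i$ using $m$ new blocks that fit $D'$. Let $e^{(i)}$ be the constant unit column of one more new block. All new blocks for $i=1,2$ are distinct. Define the *children* of $v$ by
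$$g_i=(e^{(i)}-u_i)/\sqrt2.$$

The unit column $u=V(u_1+u_2)/\sqrt2$ agrees with $\gamma v$ on $\mathcal I$. By (2) and (3),
$$r_u=V\,r_{g_1}r_{g_2}\;r_{(e^{(1)}+e^{(2)})/\sqrt2}\;r_{g_2}r_{g_1}\,V^*,$$
and the middle reflection is constant. By Lemma 4, $r_v$ is a product of constant unitaries and $4Q$ factors $r_{g_i}$. This is an identity between $WC\times WC$ matrices.

**Induction.** We show that $r_v$ is a circuit whenever $n\le3m+4$, by lexicographic induction on $(\sum_jD_j,\,n)$.

- If $n\ge2m+4$, use a block split. It occupies $n+2m+2\le5m+6\le W$ blocks. The children have the same $D$ and live on at most $\lceil n/2\rceil+m+1<n$ blocks.
- If $n\le2m+3$ and $D\ne0$, use an exponent split. It occupies $2n+2m+2\le6m+8\le W$ blocks. The children have smaller $\sum_jD_j$ and live on $n+m+1\le3m+4$ blocks.
- If $n\le2m+3$ and $D=0$, then $n\le W/2$ and Lemma 3 applies.

**Length.** The recursion starts from $D=(2K,\dots,2K)$, and all exponents stay in $[-2K,2K]^N$. Each leaf therefore has length at most $8NK$.

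A branch contains at most $N\lceil\log_2(2K+1)\rceil$ exponent splits, each followed by at most $m+1$ block splits. At each node $Q=O_N(1+\rho)$, where $\rho$ is the largest $\|\cdot\|_1$ norm of a block of its column. At the root $\rho\le(2K+1)^N$. At all other nodes $\rho\le2$, by the choice of $\lambda$ and by Lemma 1. The total length is thus $(2K)^{O_N(1)}$. ∎

### A.2 Proof of Theorem 2

Now let $m=5^N$ and $n=2m+3\le3m$. Use the reduction of Section A.1 with the second case of Lemma 2. It suffices to build $r_v$ for unit columns on $n$ blocks of degree at most
$$K=O\big(k\delta^{-1}(N+\log(1/\delta))\big).$$

Fix an integer $\tau\ge2$ and let $T=2\tau$. Let $W$ be the least power of two with
$$W\ge2\big(n+n(4T)^N(m+2)\big).$$
For $l\ge1$, let $L_l$ be the supremum of the least length of a circuit for $r_v$, over unit columns on $n$ blocks of degree at most $2\tau^l$. Put $L_0=0$.

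Let $Q$ be the least odd integer that is at least $4\cdot3^Nm^{3/2}$. Put $\gamma=\sin(\pi/2Q)$ and $\lambda=\gamma\sqrt n$. Then
$$9^N\lambda^2\le\frac{3\pi^2}{64m^2}\le\frac1{2m^2}.\tag{4}$$

**The children.** Let $v$ have degree at most $2\tau^l=Th$, where $h=\tau^{l-1}$. After a permutation, $v$ lives on the first $n$ blocks. Its blocks $v_1,\dots,v_n$ satisfy $\|v_i\|_\infty\le1$. Lemma 5 gives
$$v_i=\sum_{\omega\in\Omega}\phi_\omega^*\phi_\omega\,a_{i\omega},\qquad\|a_{i\omega}\|_\infty\le3^N,\tag{5}$$
where each $a_{i\omega}$ has degree at most $h-1$.

Give each pair $(i,\omega)$ its own group of $m+2$ blocks, disjoint from the first $n$. By (4) and Lemma 1, $\lambda a_{i\omega}$ can be completed to a unit column $u_{i\omega}$ of degree at most $2(h-1)$ on $m+1$ blocks of this group. Let $o_{i\omega}$ be the constant unit column of the block holding $\lambda a_{i\omega}$. Let $e_{i\omega}$ be that of the unused block. Define
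$$B=\prod_{i,\omega}r_{(e_{i\omega}-u_{i\omega})/\sqrt2}.$$

The factors act on disjoint groups. Hence $B$ is a Hermitian unitary and $Be_{i\omega}=u_{i\omega}$. Each factor has a circuit of length at most $L_{l-1}$. For $l=1$ this holds because $h=1$ and the factor is constant.

**Recombination.** Define the unit columns and the Hermitian unitary
$$x=\frac1{\sqrt n}\sum_{i,\omega}\phi_\omega e_{i\omega},\qquad y_i=\sum_\omega\phi_\omega o_{i\omega},\qquad Y=\prod_{i=1}^nr_{(e_i-y_i)/\sqrt2}.$$
Let $u=YBx$. Since $Ye_i=y_i$, equation (5) gives
$$e_i^*u=y_i^*Bx=\frac{\lambda}{\sqrt n}\sum_\omega\phi_\omega^*\phi_\omega a_{i\omega}=\gamma v_i\qquad(1\le i\le n).$$
By Lemma 4, $r_v$ is a product of constants and $Q$ copies of $r_u=YB\,r_x\,BY$.

By Lemma 5, each of $x$ and $(e_i-y_i)/\sqrt2$ is a constant unitary applied to a column of the type in Lemma 3, with degree at most $3Th=6\tau^l$. Each of their reflections thus has length at most $24N\tau^l$. Therefore
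$$L_l\le Q\left\{2n(8\tau)^NL_{l-1}+24N(2n+1)\tau^l\right\}\le\beta\tau^NL_{l-1}+\beta\tau^l.$$
Here $\beta=2^{c_1N}$ for a universal constant $c_1\ge1$. In particular, $\beta$ does not depend on $\tau$.

**Solving the recurrence.** We obtain
$$L_l\le\sum_{i=1}^l(\beta\tau^N)^{l-i}\beta\tau^i\le2(\beta\tau^N)^l.$$
Choose $\tau=2^{\lceil c_1/\varepsilon\rceil}$, so that $\beta\le\tau^{N\varepsilon}$ and $W=2^{O(N/\varepsilon)}$. Take the least $l\ge1$ with $\tau^l\ge K$. Then $L_l\le2(\tau K)^{N(1+\varepsilon)}$, which is the stated bound. ∎

### A.3 Proof of Theorem 3

**(a)** After rescaling $O$ and adding a multiple of the identity, we may assume that
$$\psi^*O\psi=F(\theta):=\sum_j(1-\cos\theta_j).$$
Since $F(0)=0$, the least eigenvalue of $O$ is $-\mu$ for some $\mu\ge0$. The matrix $O+\mu I$ is positive semidefinite of rank at most $d-1$. Diagonalizing it and taking real and imaginary parts gives
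$$\mu+F(\theta)=\sum_{i=1}^{s}b_i(\theta)^2,\qquad s=2(d-1),\tag{6}$$
for real trigonometric polynomials $b_i$. These extend to entire functions with $b_i(\bar\theta)=\overline{b_i(\theta)}$, and (6) holds on $\mathbb C^N$. We show that $s\ge N$.

Suppose $\mu=0$. Then every $b_i$ vanishes at $0$. The Hessian of (6) at $0$ reads $I_N=2\sum_i\nabla b_i\nabla b_i^{\top}$, so $s\ge N$.

Suppose $\mu>0$ and $s\le N-1$. The set
$$\mathcal Y=\Big\{y\in\mathbb R^N:\sum_j(\cosh y_j-1)=\mu\Big\}$$
is the boundary of a symmetric convex body. Radial projection identifies it with $S^{N-1}$ and respects antipodes. The map $y\mapsto(\operatorname{Im}b_l(iy))_{l\le s}$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $y\in\mathcal Y$.

At $\theta=iy$, the left side of (6) is zero and all the $b_l$ are real, so they all vanish. Differentiating (6) at this point gives $\sinh y_j=0$ for every $j$. Then $y=0$, which is not in $\mathcal Y$.

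The argument uses only that $\psi$ is entire in $\theta$, so it also covers encodings with trainable frequencies.

**(b)** There are finitely many sequences of at most $L$ data gates. For each one, map $(U_0,U_1,\dots,O)$ to the Fourier coefficients of $\psi^*O\psi$ indexed by $[-k,k]^N$. This is a smooth map from a manifold of dimension at most $(L+2)d^2$ to a real vector space of dimension $(2k+1)^N$. Its image has measure zero. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1(b) with $C=1$. The resulting identity of Laurent polynomials remains true when the commuting unitaries $V_j$ are substituted for the $z_j$. Under this substitution, $S_j$ becomes a controlled $V_j$.

For Corollary 2, a convolution has a transfer polynomial $A$ with real coefficients, and its operator norm on $\ell^2(\mathbb Z^N;\mathbb R^C)$ is $\|A\|_\infty$. Encode $A$ by Theorem 1(b) or Theorem 2. Replace every complex coefficient $\xi+i\eta$ by the matrix $\left(\begin{smallmatrix}\xi&-\eta\\ \eta&\xi\end{smallmatrix}\right)$.

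This replacement respects products and doubles the width. It turns unitaries into orthogonal matrices and data gates into shifts of half of the channels. The real polynomial $A$ remains a submatrix of the product. The cascade has at most $(L+1)(2WC)^2$ parameters. ∎

### A.5 Lemmas used in the proofs

**Lemma 1 (Completion within a box).** *Let $(\|\cdot\|,m)$ be either $(\|\cdot\|_1,2^N)$ or $(\|\cdot\|_\infty,5^N)$. Let $E=E^*$ be a $C\times C$ polynomial supported in $\mathcal B_D$, with $\|E\|\le1/(2m^2)$. Then*
$$I-E=\sum_{t=1}^mb_t^*b_t,$$
*where each $b_t$ is a $C\times C$ polynomial that is supported in $\mathcal B_D$, fits $D$, and has $\|b_t\|\le2$.*

*Proof.* We first split any polynomial $H$ supported in $\mathcal B_D$ linearly as $H=\sum_tH_t$.

- In the first case, $H_t$ is the restriction of $H$ to one of the $2^N$ orthants, defined by $a_j\ge0$ or $a_j<0$ for each $j$.
- In the second case, $t$ ranges over $\{-2,\dots,2\}^N$, and $H_t$ has the coefficients $\Lambda\big((2a_j/D_j-t_j)_j\big)\hat H_a$. We read $2a_j/D_j$ as $0$ if $D_j=0$.

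In both cases $\|H_t\|\le\|H\|$. Moreover, in each direction $j$, the support of $H_t$ lies in one of $[0,D_j]$, $[-D_j,0]$ and $[-D_j/2,D_j/2]$. Each of these intervals contains $0$. Hence both $H_t$ and
$$b_t=m^{-1/2}\big(I+\tfrac m2H_t\big)$$
fit $D$. For Hermitian $H$,
$$\sum_tb_t^*b_t=I+H+\frac m4\sum_tH_t^*H_t.$$

It therefore suffices to find a fixed point of $\Phi(H)=-E-\frac m4\sum_tH_t^*H_t$. This map preserves the space of Hermitian polynomials supported in $\mathcal B_D$. On the ball $\|H\|\le m^{-2}$ in that space,
$$\|\Phi(H)\|\le\frac1{2m^2}+\frac1{4m^2},$$
$$\|\Phi(H)-\Phi(H')\|\le\frac{m^2}4\big(\|H\|+\|H'\|\big)\|H-H'\|\le\frac12\|H-H'\|.$$
Banach's theorem gives a fixed point in the ball. For it, $\|b_t\|\le1+1/(2m)\le2$. ∎

**Lemma 2 (A bounded number of squares).** *Let $F=F^*$ be a $C\times C$ polynomial of degree at most $k$, with $\delta I\preceq F\preceq I$. Then $F=\sum_{t=0}^mb_t^*b_t$ for $C\times C$ polynomials of degree at most $K$, in each of the following cases:*

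- *$m=2^N$ and $K=O_N(k\delta^{-1}\log(2k/\delta))$;*
- *$m=5^N$ and $K=O(k\delta^{-1}(N+\log(1/\delta)))$.*

*Proof.* Let $s_M$ be the Taylor polynomial of order $M$ of $\sqrt{1-x}$ at $0$. The nonconstant Taylor coefficients are negative and sum to $-1$. So on $[0,1]$ we have $\sqrt{1-x}\le s_M(x)\le1$ and $s_M(x)-\sqrt{1-x}\le x^{M+1}$. It follows that
$$0\le s_M(x)^2-(1-x)\le2x^{M+1}.$$

The spectrum of $G=(1+\delta/2)I-F$ lies in $[0,1-\delta/2]$. Let $b_0=s_M(G)$, which is Hermitian. Then
$$F-b_0^*b_0=\frac\delta2(I-E),\qquad E=\frac2\delta\big(b_0^2-(I-G)\big).$$
The polynomial $E$ has degree at most $2Mk$, and
$$\|E\|_\infty\le\frac4\delta e^{-\delta M/2},\qquad\|E\|_1\le(4Mk+1)^N\|E\|_\infty.$$
The hypothesis of Lemma 1 thus holds for some $M=O_N(\delta^{-1}\log(2k/\delta))$ in the first case, and for some $M=O(\delta^{-1}(N+\log(1/\delta)))$ in the second. Multiply the polynomials from Lemma 1 by $\sqrt{\delta/2}$ to obtain $b_1,\dots,b_m$, and take $K=2Mk$. ∎

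**Lemma 3 (Monomial columns).** *Let $v$ be a unit column of degree at most $K$ that lives on at most $W/2$ blocks. Suppose each block is a constant matrix times a monomial. Then $r_v$ is a circuit of length at most $4NK$.*

*Proof.* Multiplying $v$ by a scalar monomial does not change $r_v$, so assume that all exponents lie in $[0,2K]^N$. Let $v_0$ be the constant unit column obtained by setting $z=(1,\dots,1)$.

For $j\le N$ and $1\le l\le2K$, take the nonzero blocks of $v$ whose $j$th exponent is at least $l$. Add blocks on which $v$ vanishes until there are exactly $W/2$. Multiplying these blocks by $z_j$ is a data gate conjugated by a permutation.

The product $\Delta$ of these $2NK$ gates satisfies $\Delta v_0=v$. Hence $r_v=\Delta r_{v_0}\Delta^*$. ∎

**Lemma 4 (Exact amplification).** *Let $Q\ge3$ be odd. Let $u$ and $v$ be unit columns such that $v$ lives on a set $\mathcal I$ of blocks and $u$ agrees with $\sin(\pi/2Q)\,v$ on $\mathcal I$. Let $J$ be the constant matrix that negates the blocks in $\mathcal I$. Then*
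$$r_v=(r_uJr_uJ)^{(Q-1)/2}\,r_u.$$

*Proof.* Put $\alpha=\pi/2Q$ and write $u=\cos\alpha\,w+\sin\alpha\,v$, where $w$ vanishes on $\mathcal I$. Then $w^*v=0$ and $w^*w=I$, so $X=[w,v]$ satisfies $X^*X=I_{2C}$. Consequently
$$R\mapsto I+X\big((R-I_2)\otimes I_C\big)X^*$$
is a homomorphism on the orthogonal group of the plane.

Let $R_\xi$ be the plane reflection with normal $(\cos\xi,\sin\xi)$. The homomorphism sends $R_\alpha$, $R_{-\alpha}$ and $R_{\pi/2}$ to $r_u$, $r_{Ju}=Jr_uJ$ and $r_v$, respectively. The product $R_\alpha R_{-\alpha}$ is the rotation by $4\alpha$. Hence
$$(R_\alpha R_{-\alpha})^{(Q-1)/2}R_\alpha=R_{Q\alpha}=R_{\pi/2}.\qquad∎$$

**Lemma 5 (Splitting with bounded norm).** *Let $T,h\ge1$ be integers, and let $\Omega$ be the set of $N$-tuples of $4T$th roots of unity. Define*
$$\phi_\omega(z)=(12T^2)^{-N/2}\sum_{s\in\{0,\dots,3T-1\}^N}\omega^{-s}z^{hs}.$$
*The vector $(\phi_\omega)_{\omega\in\Omega}$ is a constant unitary applied to a unit vector whose entries are multiples of monomials of degree at most $3Th$. Every matrix polynomial $p$ of degree at most $Th$ can be written as*
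$$p=\sum_{\omega\in\Omega}\phi_\omega^*\phi_\omega\,a_\omega,$$
*where each $a_\omega$ has degree at most $h-1$ and $\|a_\omega\|_\infty\le3^N\|p\|_\infty$.*

*Proof.* The vector $(\phi_\omega)$ is the unitary discrete Fourier transform of $\big((3T)^{-N/2}z^{hs}\big)_s$, padded with zeros. This proves the first claim. Expanding the square gives
$$\phi_\omega^*\phi_\omega=(4T)^{-N}\sum_{\|t\|_\infty<3T}\sigma_t\,\omega^{-t}z^{ht},\qquad\sigma_t=\prod_j\Big(1-\frac{|t_j|}{3T}\Big).\tag{7}$$

*The identity.* For $t\in\mathbb Z^N$, let
$$p_t=\sum_a\Lambda(a/h-t)\,\hat p_a\,z^{a-ht}.$$
Then $p_t$ has degree at most $h-1$, it vanishes unless $\|t\|_\infty\le T$, and $p=\sum_tz^{ht}p_t$. Set
$$a_\omega=\sum_{\|t'\|_\infty\le T}\sigma_{t'}^{-1}\omega^{t'}p_{t'}.$$
Multiply by (7) and sum over $\omega$. Since $\|t-t'\|_\infty<4T$, only the terms with $t=t'$ survive. The sum is $\sum_tz^{ht}p_t=p$.

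*The norm bound.* Consider $P(\omega,z)=\sum_t\omega^tp_t(z)$, now for arbitrary $\omega$ on the torus. Fix $\omega$ and $z$, and choose $\xi\in\mathbb R^N$ with $e^{i\xi_j}=\omega_jz_j^{-h}$. Poisson summation gives
$$\sum_t\Lambda(x-t)e^{i\xi\cdot t}=\sum_{l\in\mathbb Z^N}\hat\Lambda(\xi+2\pi l)\,e^{i(\xi+2\pi l)\cdot x}.$$
The coefficients on the right are nonnegative, and setting $x=0$ shows that they sum to one. Taking $x=a/h$, we obtain
$$P(\omega,z)=\sum_l\hat\Lambda(\xi+2\pi l)\;p\big(ze^{i(\xi+2\pi l)/h}\big),$$
where the product inside $p$ is coordinatewise. Hence $\|P(\omega,z)\|_{\rm op}\le\|p\|_\infty$.

It remains to divide the coefficient of $\omega^t$ by $\sigma_t$. For $|t_j|\le T$,
$$\Big(1-\frac{|t_j|}{3T}\Big)^{-1}=\frac3{2+\Lambda(t_j/T)}=\frac32\sum_{l\ge0}\Big(-\frac{\Lambda(t_j/T)}2\Big)^l.$$
Multiplying coefficients by $\Lambda(t_j/T)$ does not increase the sup norm in $\omega$. Each of the $N$ divisions therefore increases that norm by a factor of at most $3$. This gives $\|a_\omega\|_\infty\le3^N\|p\|_\infty$. ∎
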